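\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Regret Bounds for Cost-Ordered Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-armed bandits with cost subsidy, a learner looks for the cheapest arm whose mean reward is at least a given fraction of the best one. Juneja, Joe-Wong and Ya\u{g}an proposed the Cost-Ordered Feasibility (COF) algorithm for this problem and gave instance-dependent bounds on its cost and quality regret. We give a short, self-contained proof of these bounds, with the stated constants, for every horizon and every number of arms. The longest part of the original analysis measures how quickly several arms jointly reject a cheap arm. We show that one application of Hoeffding's inequality, to the cheap arm and the best arm, already gives a smaller bound. We also prove that COF rarely rejects the optimal arm, a step for which the original analysis relies on an estimate that can fail when there are many arms.
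\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) policy repeatedly chooses one of $K$ arms and observes a random reward from it. When each choice has a price, the arm with the highest reward need not be the one to use: a slightly worse arm may be much cheaper.

\textbf{Cost-subsidy framework:} Bandits with cost subsidy (MAB-CS) \cite{sinha,pe} model this by calling an arm feasible if its mean is at least $1-\alpha$ times the best mean. The target is the cheapest feasible arm. The COF algorithm of Juneja, Joe-Wong and Ya\u{g}an \cite{cof} examines the arms in order of cost, and rejects a candidate once the evidence against it, pooled over all arms, is strong enough. The main theorem of that paper \cite[Theorem~3.2]{cof} bounds the cost and quality regret of COF.

\textbf{Gaps and challenges in prior work:} The only earlier proof of this theorem that we know is in \cite[Appendix~D]{cof}. It conditions on the episode in which an arm is last sampled and tracks which arms still contribute to the pooled test. It then solves a quadratic inequality for the stopping time, optimizes over sets of contributing arms, and compares the results across episodes. It also takes the pooled test to have error probability at most $\delta$ by construction. That test multiplies $K$ error bounds, and Remark~\ref{rem:example} shows that its error probability can be much larger.

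\textbf{Our contributions:} Section~\ref{sec:framework} fixes the setting, and Section~\ref{sec:cof} states the algorithm and the theorem. The simplification comes from inequality~\eqref{eq:key}: the pooled term in the theorem is {\em never smaller than a term involving only the best arm}. So there is no need to follow the other arms, and the sample counts take less than a page (Lemmas~\ref{lem:cheap} and~\ref{lem:expensive}). Lemma~\ref{lem:reject} supplies the missing error bound. Section~\ref{sec:related} credits the techniques we use, and Section~\ref{sec:conclusions} concludes. The appendices contain the complete proof, whose only external input is Hoeffding's lemma.

\section{Theoretical Framework}
\label{sec:framework}

The arms $1,\dots,K$ have known costs $c_1\le\dots\le c_K$. All rewards are independent, and those of arm $k$ are identically distributed with mean $\mu_k$. As in the upper bound analysis of \cite{cof}, rewards lie in $[0,1]$. Let $i^*$ be an arm with the largest mean $\mu^*$. For a subsidy factor $\alpha\in[0,1)$ and a horizon $T$, write
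\[
\rho=1-\alpha,\qquad L=\log T .
\]
The optimal arm $a^*$ is the smallest index with $\mu_{a^*}\ge\rho\mu^*$.

\begin{definition}[Cheap and expensive arms]
The arms in $\cA^-=\{k:k<a^*\}$ are {\em cheap}, and those in $\cA^+=\{k:k>a^*\}$ are {\em expensive}. A cheap arm of largest mean is denoted by $\dagger$.
\end{definition}

\textbf{Cost and quality regret:} The gaps are $\Delta_k=\mu^*-\mu_k$, $\Delta_{Q,k}=\rho\mu^*-\mu_k$ and $\Delta_{C,k}=c_k-c_{a^*}$. Let $n_k(T)$ be the number of samples of arm $k$ up to the horizon, and let $x^+=\max\{x,0\}$. The expected regrets are
\begin{equation}
\mathrm{Reg}_C(T)=\sum_k\Delta_{C,k}^+\,\E[n_k(T)],\qquad
\mathrm{Reg}_Q(T)=\sum_k\Delta_{Q,k}^+\,\E[n_k(T)].
\label{eq:regret}
\end{equation}

\section{Cost-Ordered Feasibility}
\label{sec:cof}

\textbf{Confidence bound scheme:} The theorem concerns COF with error tolerance $\delta=T^{-2}$. The confidence radius after $n$ samples is then $\beta(n)=\sqrt{L/n}$. For an arm with current count $n_k$ and empirical mean $\hat\mu_k$, put $\beta_k=\beta(n_k)$, $\UCB_k=\hat\mu_k+\beta_k$ and $\LCB_k=\hat\mu_k-\beta_k$. The {\em score} of arm $k$ against the current candidate $\ell$ is
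\[
s_k=\frac{(\hat\mu_k-\UCB_\ell/\rho)^+}{\beta_k}.
\]
The quantity $\epsilon_{k,\ell}$ of \cite{cof} equals $T^{-2s_k^2}$, so the test $\prod_k\epsilon_{k,\ell}\le\delta$ used there reads $\sum_k s_k^2\ge1$.

\textbf{The algorithm:} COF samples each arm once and sets $\ell=1$. Each iteration then forms the gating set $\cG_\ell=\{i>\ell:\rho\,\UCB_i\ge\LCB_\ell\}$ and performs the first step below that applies. The run ends after $T$ samples.
\begin{enumerate}
\item {\em Acceptance.} If $\cG_\ell=\emptyset$, sample $\ell$ for all the remaining time.
\item {\em Rejection.} If $\sum_{k=1}^K s_k^2\ge1$, replace $\ell$ by $\ell+1$.
\item {\em Exclusive sampling.} If $n_\ell<\max_{i\in\cG_\ell}n_i$, sample $\ell$ once.
\item {\em Joint round.} Sample $\ell$ and each $i\in\cG_\ell$ that passes the filter $\UCB_i>\max_{j\in\cG_\ell}\LCB_j$.
\end{enumerate}
The iterations with candidate $\ell$ form {\em episode} $\ell$.

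\begin{definition}[The quantities $\gamma_k^\dagger$, $\gamma_k^{a^*}$ and $\Gamma_k$]
Let $\Delta_{i,\dagger}=\rho\mu_i-\mu_\dagger$ and $\cA^\dagger=\{i:\Delta_{i,\dagger}>0\}$, and let $\phi(i)$ be the arm with the $i$th largest mean. Fix any integer $1\le A\le|\cA^\dagger|$. For $k\in\cA^+$, define as in \cite{cof}
\[
\gamma_k^\dagger=\min\left\{\frac{(3\sqrt A+1)^2L}{\sum_{i=1}^A\Delta_{\phi(i),\dagger}^2},\ \frac{16L}{\Delta_k^2}\right\},
\qquad
\gamma_k^{a^*}=\frac{16L}{(\mu_{a^*}-\rho\mu_k)^2}.
\]
Our sample bounds use
\[
\Gamma_k=\frac{16L}{\Delta_{Q,k}^2}\quad(k\in\cA^-),\qquad
\Gamma_k=\max\left\{\min\left\{\frac{9L}{\Delta_{Q,\dagger}^2},\frac{16L}{\Delta_k^2}\right\},\ \gamma_k^{a^*}\right\}\quad(k\in\cA^+).
\]
A fraction with denominator zero is $+\infty$. If there are no cheap arms, both minima are read as $0$.
\end{definition}

\begin{theorem}[Regret of COF]
\label{thm:main}
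For every instance and every horizon, COF satisfies $\E[n_k(T)]\le\Gamma_k+K$ for all $k\ne a^*$. Consequently,
\begin{align*}
\mathrm{Reg}_C(T)&\le\sum_{k\in\cA^+}\max\{\gamma_k^\dagger,\gamma_k^{a^*}\}\,\Delta_{C,k}^+ +K\sum_{k\in\cA^+}\Delta_{C,k}^+,\\
\mathrm{Reg}_Q(T)&\le\sum_{k\in\cA^-}\frac{16\log T}{\Delta_{Q,k}^+}+\sum_{k\in\cA^+}\max\{\gamma_k^\dagger,\gamma_k^{a^*}\}\,\Delta_{Q,k}^+ +K\sum_{k=1}^K\Delta_{Q,k}^+ .
\end{align*}
\end{theorem}

\textbf{Proof sketch for Theorem~\ref{thm:main}:} Every $i\in\cA^\dagger$ has $0<\Delta_{i,\dagger}\le\Delta_{Q,\dagger}$. Therefore
\begin{equation}
\frac{(3\sqrt A+1)^2}{\sum_{i=1}^A\Delta_{\phi(i),\dagger}^2}>\frac{9A}{A\,\Delta_{Q,\dagger}^2}=\frac{9}{\Delta_{Q,\dagger}^2},
\label{eq:key}
\end{equation}
and it suffices to prove the sample bounds. The three terms with constant $16$ come from the usual comparison of a gap with four confidence radii. For the constant $9$, note that a cheap candidate and the best arm have equal counts in each joint round. Their two estimation errors can then be bounded together by one radius, so three radii suffice. Finally, Markov's inequality for $\sum_k s_k^2$ shows that $a^*$ is rarely rejected. Appendix~\ref{sec:analysis} gives the details.

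\textbf{Bounds compared to prior work:} The regret bounds above are those of \cite[Theorem~3.2]{cof}. There $A$ is a particular value, the number of arms that take part in rejecting $\dagger$; here it is arbitrary. By \eqref{eq:key}, the sample bounds also sharpen the pooled term. For $A=1$ its constant drops from $16$ to $9$.

\section{Related Work}
\label{sec:related}

\textbf{Bandits with cost subsidy:} The model is due to Sinha et al.\ \cite{sinha}, and instance-dependent guarantees appear in \cite{pe,cof}. Our three estimates with constant $16$ follow the standard argument of Auer et al.\ \cite{auer}, as do their counterparts in \cite{cof}. The fact that $i^*$ alone can trigger a rejection is used for cheap arms in \cite[Lemma~D.2]{cof}. We use it for expensive arms as well.

\textbf{Concentration under adaptive sampling:} Bounding the difference of two equally sampled means directly is familiar from two-armed best arm identification; see \cite{kcg}. Lemma~\ref{lem:mixture} is a discrete form of the method of mixtures, under the hypothesis studied by de la Pe\~na, Klass and Lai \cite{dkl}. Its geometric grid is the peeling device used by Garivier and Moulines \cite{gm}. The weight $-8d$ in Lemma~\ref{lem:event} is the classical exponential tilt for ruin probabilities.

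\textbf{Pooled tests:} Valid tests that combine several arms are developed in \cite{kkg,kk}. Their thresholds are calibrated to account for the pooling. The threshold of COF has no such correction, so we estimate its error directly.

\section{Conclusions and Future Work}
\label{sec:conclusions}

The regret guarantee of COF follows from comparisons between two arms at a time. Pooling enters the proof only as a possible cause of error. In particular, the guarantee does not capture the gain from pooling seen in the experiments of \cite{cof}. A bound that reflects this gain is left for future work.

\begin{thebibliography}{10}
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. {\em Machine Learning}, 47:235--256, 2002.
\bibitem{dkl} V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. {\em Annals of Probability}, 32, 2004. arXiv:math/0410102.
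\bibitem{gm} A.~Garivier and E.~Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{pe} I.~Juneja, C.~Joe-Wong and O.~Ya\u{g}an. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. In {\em ICLR}, 2025. arXiv:2501.10290.
\bibitem{cof} I.~Juneja, C.~Joe-Wong and O.~Ya\u{g}an. Cost-ordered feasibility for multi-armed bandits with cost subsidy. arXiv:2605.07171, 2026.
\bibitem{kcg} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. {\em JMLR}, 17, 2016. arXiv:1407.4443.
\bibitem{kk} E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. {\em JMLR}, 22, 2021. arXiv:1811.11419.
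\bibitem{kkg} E.~Kaufmann, W.~M. Koolen and A.~Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. In {\em NeurIPS}, 2018. arXiv:1806.00973.
\bibitem{sinha} D.~Sinha, K.~A. Sankararaman, A.~Kazerouni and V.~Avadhanula. Multi-armed bandits with cost subsidy. In {\em AISTATS}, 2021.
\end{thebibliography}

\appendix

\section{Mathematical Preliminaries}

For $k\ne a^*$ we have $\Gamma_k\ge16L$, since the gaps involved lie in $[0,1]$. If $T\le64$, then $T\le16L+1$ and the sample bounds are trivial. They are vacuous if $K=1$. From now on we assume $K\ge2$ and $T\ge64$, so that $L\ge4$.

Hoeffding's lemma \cite{hoeffding} states that $\E e^{\eta(r-\E r)}\le e^{\eta^2/8}$ for any random variable $r\in[0,1]$ and any real $\eta$. Suppose finitely many rewards $r_t$ are revealed in turn, with conditional means $m_t$, and each is given a bounded weight $\eta_t$ determined by the past. Applying the lemma conditionally at each step gives
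\begin{equation}
\E\exp\sum_t\Big(\eta_t(r_t-m_t)-\eta_t^2/8\Big)\le1 .
\label{eq:H}
\end{equation}
The next lemma lets us choose the weight after seeing the data, at the price of a factor $L^{3/2}$.

\begin{lemma}[Deviations at a random sample size]
\label{lem:mixture}
Let $X,M,R$ be random variables such that, on an event $F$,
\[
1\le R\le2,\qquad 1\le M\le T,\qquad \sqrt{RML/2}\le X\le M .
\]
If $\E[\one_F\,e^{\lambda X-\lambda^2M/8}]\le1$ for every $\lambda>0$, then $\E[\one_F\,T^R]\le L^{3/2}$.
\end{lemma}

\begin{proof}
On $F$, put $\lambda_0=\sqrt{8RL/M}$. Then $X\ge\lambda_0M/4$, so $\lambda_0\in[\sqrt{32/T},\,4]$ and
\[
\lambda X-\lambda^2M/8\ge RL\big(1-(1-\lambda/\lambda_0)^2\big).
\]
With $\varepsilon=1/(2\sqrt L)$, the right side is at least $RL-\frac12$ when $\lambda_0\in[\frac{\lambda}{1+\varepsilon},\frac{\lambda}{1-\varepsilon}]$. Such an interval has logarithmic length at least $2\varepsilon$. Hence $J=\lceil\sqrt L\,\log\sqrt{T/2}\,\rceil$ of them, for fixed values $\lambda_1,\dots,\lambda_J$, cover the range of $\lambda_0$. It follows that $T^R\le\sqrt e\sum_{j}e^{\lambda_jX-\lambda_j^2M/8}$ on $F$. Taking expectations and using $L\ge4$,
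\[
\E[\one_F\,T^R]\le\sqrt e\,J\le\sqrt e\,\big(\tfrac12L^{3/2}+\tfrac13\big)\le L^{3/2}. \qedhere
\]
\end{proof}

\section{Analysis for COF}
\label{sec:analysis}

Draw $T$ rewards for each arm in advance, and let $\hat\mu_j(n)$ be the mean of the first $n$ rewards of arm $j$. Put $\theta=\mu_{a^*}/\rho$. Since $a^*$ is feasible, $\theta\ge\mu^*$.

\begin{lemma}[The good event]
\label{lem:event}
Let $\cE$ be the event that, for every arm $j$ and all $1\le m\le n\le T$,
\begin{itemize}
\item[(a)] $|\hat\mu_j(n)-\mu_j|<\beta(n)$;
\item[(b)] if $\hat\mu_j(m)+\beta(m)\le\theta$, then $\hat\mu_j(n)\le\theta$.
\end{itemize}
Then $\P(\cE^c)\le3KL^{3/2}/T^2$.
\end{lemma}

\begin{proof}
Each arm can fail in three ways: on either side of (a), or in (b). We apply Lemma~\ref{lem:mixture} with $R=2$ to each failure. For a side of (a), let $M$ be the first $n$ at which it fails, and let $X=\pm M(\hat\mu_j(M)-\mu_j)$. The hypothesis follows from \eqref{eq:H} with weights $\pm\lambda$ up to $M$ and $0$ afterwards. Here and below, an index that does not exist is set to $T$.

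For (b) we may assume $\theta\le1$. Put $d=\theta-\mu_j\ge0$ and $V_n=n(\theta-\hat\mu_j(n))$. Let $M$ be the first $n$ with $V_n\ge\sqrt{nL}$, and $M'$ the first $n>M$ with $V_n<0$. In \eqref{eq:H}, weight the increments $\mu_j-r_t$ by $\lambda-8d$ up to $M$, by $-8d$ from $M+1$ to $M'$, and by $0$ afterwards. The exponent equals
\[
\lambda V_M-\lambda^2M/8+\lambda dM-8dV_{M'} .
\]
If (b) fails, both indices exist and $\lambda dM-8dV_{M'}\ge0$. So Lemma~\ref{lem:mixture} applies with $X=V_M$.
\end{proof}

Below, counts and confidence bounds are evaluated at the start of an iteration. On $\cE$,
\begin{equation}
\mu_j-2\beta_j<\LCB_j<\mu_j<\UCB_j<\mu_j+2\beta_j\qquad\text{for all } j.
\label{eq:ci}
\end{equation}
Let the {\em clock} $N$ be one plus the number of completed joint rounds. Exclusive sampling never raises the largest count, so $n_j\le N$ for all $j$.

On $\cE$, in an episode $\ell<a^*$, we have $\rho\,\UCB_{i^*}>\rho\mu^*>\mu_\ell>\LCB_\ell$, and $\UCB_{i^*}>\LCB_j$ for all $j$. Thus $i^*$ belongs to $\cG_\ell$ and passes the filter. Hence no cheap arm is accepted, and $n_{i^*}=N$ throughout these episodes. If such an iteration takes a sample, then $s_{i^*}<1$, that is,
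\begin{equation}
\rho\,\LCB_{i^*}<\UCB_\ell .
\label{eq:alive}
\end{equation}

\subsection{Bound Samples of Cheap Arms}

\begin{lemma}[Samples before episode $a^*$]
\label{lem:cheap}
On $\cE$, an arm $k>\ell$ is sampled in an episode $\ell<a^*$ only if $n_k<16L/\Delta_k^2$. Moreover, $n_k(T)\le\Gamma_k+1$ for every cheap arm $k$.
\end{lemma}

\begin{proof}
In these episodes $\beta_{i^*}\le\beta_k$. If $k>\ell$ is sampled, the filter gives $\UCB_k>\LCB_{i^*}$. By \eqref{eq:ci}, $\Delta_k<4\beta_k$, which is the first claim. If $k=\ell$ is sampled, \eqref{eq:ci} and \eqref{eq:alive} give $\Delta_{Q,k}<4\beta_k$. A cheap arm has $0<\Delta_{Q,k}\le\Delta_k$, so in both cases it is sampled only if $n_k<\Gamma_k$. It is never sampled after its own episode.
\end{proof}

\subsection{Bound Samples of Expensive Arms}

Let $B$ be the event that $\cE$ holds and $a^*$ is rejected.

\begin{lemma}[Samples of an expensive arm]
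\label{lem:expensive}
There is a random variable $Z\ge0$ with $\E Z\le(a^*-1)/2$ such that, on $\cE\setminus B$, every expensive arm satisfies $n_k(T)\le\Gamma_k+1+Z$.
\end{lemma}

\begin{proof}
If $a^*=1$, set $\tau=Z=0$. Otherwise let $\tau=9L/\Delta_{Q,\dagger}^2$, and let $Z$ count the pairs $(\ell,n)$ with $\ell<a^*$, $1\le n\le T/2$ and
\begin{equation}
(\hat\mu_\ell(n)-\mu_\ell)+\rho\,(\mu^*-\hat\mu_{i^*}(n))>\beta(n).
\label{eq:pair}
\end{equation}
Apply \eqref{eq:H} with weights $2\beta(n)$ and $-2\rho\beta(n)$ on the first $n$ rewards of $\ell$ and $i^*$. By Markov's inequality, \eqref{eq:pair} has probability at most $e^{-n\beta(n)^2}=1/T$. Hence $\E Z\le(a^*-1)/2$.

Now work on $\cE\setminus B$. A joint round at clock $n$ in an episode $\ell<a^*$ has $n_\ell=n_{i^*}=n$, so $n\le T/2$. If also $n\ge\tau$, then $\Delta_{Q,\ell}\ge\Delta_{Q,\dagger}\ge3\beta(n)$. By \eqref{eq:alive}, the left side of \eqref{eq:pair} then exceeds $\Delta_{Q,\ell}-2\beta(n)\ge\beta(n)$. Different joint rounds have different clocks, so at most $\tau+Z$ of them precede episode $a^*$.

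After initialization, an expensive arm $k$ is sampled only in joint rounds of episodes $\ell\le a^*$. If its last sample precedes episode $a^*$, the count just made and Lemma~\ref{lem:cheap} give
\[
n_k(T)\le1+\min\{\tau+Z,\ 16L/\Delta_k^2\}\le\Gamma_k+1+Z .
\]
Otherwise, at its last sample $\rho\,\UCB_k\ge\LCB_{a^*}$ and $n_{a^*}\ge n_k$. Then \eqref{eq:ci} gives $0\le\mu_{a^*}-\rho\mu_k<4\beta_k$, so $n_k(T)\le\gamma_k^{a^*}+1$.
\end{proof}

\begin{lemma}[The optimal arm is rarely rejected]
\label{lem:reject}
$\P(B)\le0.6\,(K-a^*)/T$.
\end{lemma}

\begin{proof}
{\em Step 1: on $\cE$, in any episode $\ell\le a^*$, an arm with $\hat\mu_j>\theta$ has $j\ge\ell$ and $n_j=N$.}
Suppose an arm $j>\ell'$ misses a joint round in an episode $\ell'\le a^*$. Then either $\rho\,\UCB_j<\LCB_{\ell'}<\mu_{a^*}$, or $\UCB_j\le\LCB_i<\mu^*$ for some $i$. In both cases $\UCB_j\le\theta$, and by (b), $\hat\mu_j\le\theta$ from then on. So an arm $j\ge\ell$ with $\hat\mu_j>\theta$ has missed no joint round, and $n_j=N$.

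It remains to exclude the rejected arms, whose empirical means no longer change. Consider the first time that a cheap arm $\ell'$ is rejected with $\hat\mu_{\ell'}>\theta$. Some arm $j$ has a positive score, so $\hat\mu_j>\UCB_{\ell'}>\theta+\beta(N)$. By the choice of time, $j\ge\ell'$, and therefore $n_j=N$. This gives $\LCB_j>\theta\ge\mu_j$, contradicting \eqref{eq:ci}.

\smallskip
{\em Step 2: a positive score forces a large deviation.}
On $B$, evaluate all quantities at the rejection of $a^*$. Put $m=n_{a^*}$ and $y=(\mu_{a^*}-\hat\mu_{a^*})/\beta_{a^*}<1$. Then $\UCB_{a^*}/\rho\ge\theta+(1-y)\beta_{a^*}$. An arm $k$ with score $s=s_k>0$ therefore satisfies
\begin{equation}
\hat\mu_k-\mu_k\ \ge\ \hat\mu_k-\theta\ \ge\ s\beta_k+(1-y)\beta_{a^*}.
\label{eq:score}
\end{equation}
By (a), $s<1$. Since $s_{a^*}=0$, Step~1 gives $k>a^*$ and $q:=\sqrt{n_k/m}\ge1$. We show that
\begin{equation}
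X\ge\sqrt{(1+s)ML/2}
\label{eq:deviation}
\end{equation}
for one of two sums $X$ of $M$ centered rewards.

If $y\ge(3+s)/4$, take $X=m(\mu_{a^*}-\hat\mu_{a^*})=y\sqrt{mL}$ and $M=m$. Then \eqref{eq:deviation} holds because $(3+s)^2\ge8(1+s)$.

Otherwise take $X=n_k(\hat\mu_k-\mu_k)+m(\mu_{a^*}-\hat\mu_{a^*})$ and $M=n_k+m$. Write $u=(q^2+3)/4$, $v=q+1$ and $p=(q^2+1)/2$. By \eqref{eq:score}, and then by $y<(3+s)/4$ and $q\ge1$,
\[
X/\sqrt{mL}\ \ge\ sq+(1-y)q^2+y\ \ge\ (1-s)u+sv .
\]
The differences
\[
u^2-p=(q^2-1)^2/16,\qquad 2uv-3p=q(q^2-2q+3)/2,\qquad v^2-2p=2q
\]
are nonnegative. Hence $((1-s)u+sv)^2\ge p\,[(1-s)^2+3s(1-s)+2s^2]=(1+s)p$. As $mp=M/2$, this is \eqref{eq:deviation}.

\smallskip
{\em Step 3: Markov's inequality.}
Fix $k>a^*$ and split $B\cap\{s_k>0\}$ into the two cases of Step~2. In each case, use \eqref{eq:H} along the run of COF until $a^*$ is rejected. Give weight $-\lambda$ to samples of $a^*$, weight $\lambda$ to samples of $k$ in the second case only, and weight $0$ to all other samples. Lemma~\ref{lem:mixture} then applies to each case with $R=1+s_k$. Since $s^2\le4T^s/(eL)^2$ for $s\ge0$,
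\[
\E[\one_B\,s_k^2]\le\frac{4}{e^2L^2}\cdot\frac{2L^{3/2}}{T}\le\frac{4}{e^2T}<\frac{0.6}{T}.
\]
On $B$ we have $\sum_{k>a^*}s_k^2\ge1$, so summing over $k$ proves the lemma.
\end{proof}

\begin{remark}[The error probability depends on $K$]
\label{rem:example}
The proof of \cite[Lemma~D.3]{cof} bounds the probability of rejecting $a^*$ by $2T\delta=2/T$. This can fail. Take $\alpha=0.01$ and $K=\lceil T^{0.9}\rceil$ arms, all Bernoulli$(1/2)$, so that $a^*=1$. Let $n=\lceil1.21L\rceil$. The first $n$ rewards of arm $1$ are all zero with probability $2^{-n}\ge\frac12T^{-0.839}$. Independently, with probability tending to one, at least $200$ other arms begin with $n$ ones, since $K2^{-n}\to\infty$. When both events occur, those arms join every round of episode $1$ before clock $n$. At clock $n$ each has score at least $1.1-1/\rho>0.08$. So arm $1$ is rejected within $Kn<T$ samples, with probability at least $T^{-0.84}$ for large $T$.
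\end{remark}

\subsection{Bound Cost and Quality Regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ne a^*$. Since $n_k(T)\le T$ and $\Gamma_k\ge64$, Lemmas~\ref{lem:cheap} and~\ref{lem:expensive} give, on every outcome,
\[
n_k(T)\le\Gamma_k+1+Z+(T-64)(\one_B+\one_{\cE^c}).
\]
We have $L^{3/2}T^{-1/2}\le1.2$ and $(T-64)T^{-3/2}\le0.05$; the two maxima occur at $T=e^3$ and $T=192$. Lemma~\ref{lem:event} thus gives $(T-64)\P(\cE^c)\le0.18K$. Together with Lemmas~\ref{lem:expensive} and~\ref{lem:reject}, and $K\ge2$,
\[
\E[n_k(T)]\le\Gamma_k+1+\tfrac12(a^*-1)+0.6(K-a^*)+0.18K\le\Gamma_k+0.4+0.78K\le\Gamma_k+K .
\]
By \eqref{eq:key}, $\Gamma_k\le\max\{\gamma_k^\dagger,\gamma_k^{a^*}\}$ for every expensive arm. Cheap arms have $\Delta_{C,k}^+=0$, and $a^*$ contributes to neither regret. Substituting into \eqref{eq:regret} gives both bounds.
\end{proof}

\end{document}
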